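# A Correction and a Short Proof for Tracking of Correlated Equilibria in Regime Switching Games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Namvar Gharehshiran, Krishnamurthy, and Yin state that a regret-based algorithm with step-size $\mu$ tracks the correlated $\epsilon$-equilibria of a finite game whose regime switches at rate $\rho=\mu$. We show that this theorem is false as stated: in a game with two agents, two actions, and two regimes, no algorithm satisfies its conclusion for $\epsilon<1/2$. We then give a short, elementary proof of a corrected theorem, assuming exogenous switching, a small exploration factor, and $\mu\to0$. At every switching rate, including $\rho=\mu$, the regrets are small and tracking holds outside a lag of order $\log(1/\epsilon)/\mu$ periods after each jump. If $\rho=o(\mu)$, the original conclusion holds with no exceptional times. The example shows that neither the lag nor the condition $\rho=o(\mu)$ can be dropped in general.**

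***Index Terms*—Correlated equilibrium, counterexample, Lyapunov function, regime switching, regret matching, stochastic approximation, tracking.**

## I. Introduction

Suppose that several agents repeatedly play a finite game whose payoffs are selected by a hidden Markov chain, and that each agent adjusts its play according to its discounted regrets. Two rates govern this system: the rate $\mu$ at which the agents forget, and the rate $\rho$ at which the game changes. The main theorem of [1] asserts that, when $\rho=\mu\to0$, the discounted frequency of joint play stays asymptotically in the polytope of correlated $\epsilon$-equilibria ($\epsilon$-CE) of the current game.

That theorem cannot be proved at full strength, because it is false. The polytope moves in a single period, whereas a discounted frequency needs order $1/\mu$ periods to follow it. When $\rho=\mu$, these transitions occupy a nonvanishing fraction of the time.

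*Main Results:* We obtain two results for the model and algorithm of [1].

First, Theorem 3.1 gives a corrected statement, for small exploration and exogenous switching. It keeps the regret guarantee of [1] at $\rho=\mu$. It also keeps the tracking guarantee at $\rho=\mu$, except during an explicit lag after each jump. When $\rho=o(\mu)$, it gives the unmodified conclusion.

Second, Theorem 3.2 gives a counterexample to the original statement. In this example, tracking at all times requires $\rho=o(\mu)$, and our lag is optimal up to an additive constant in units of $1/\mu$ periods.

The proof of Theorem 3.1 looks back a fixed number of periods and applies a one-step drift inequality. It uses no result of [1] and no theory of weak convergence, differential inclusions, or switched systems. It does not even need a stationary distribution.

*Literature:* Regret matching with inertia is due to Hart and Mas-Colell [2]. Its payoff-based version, with exploration and importance weighting, is theirs as well [3]. These papers treat a fixed game with decreasing step-size and are the closest precedents for our proof. We take from them the squared positive regret, which goes back to Blackwell [4], the comparison with chains whose transition matrices are frozen, and the identity (16) below. The contraction produced by exploration is Doeblin's classical argument.

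The almost sure results of [2], [3] use blocks of growing length. Here a fixed look-back suffices because the exploration factor is fixed. We also use a Lyapunov function that vanishes on the tolerated regrets, so that a bound on its expectation suffices. The analysis of [1] builds instead on the differential inclusion approach of [5]. Averaging for slowly varying chains in games is developed in [6].

The division between the two timescales was anticipated in [7, Remark 4.1]. For a related algorithm, that remark states without proof that regret bounds survive changes on the adaptation timescale, and that convergence to equilibrium survives slower changes. It gives no counterexample or lag. Tracking of coarse correlated equilibria by other policies is studied in [8].

*Organization:* Section II describes the game. Section III states the algorithm and both theorems. Section IV proves the corrected theorem, with two calculations placed in the appendices. Section V gives the counterexample, and Section VI concludes.

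## II. Regime Switching Game With Neighborhood Structure

The model has the following components.

1) *Agents and Actions:* Agent $k\in\{1,\dots,K\}$ has $A^k<\infty$ actions. An action profile is written $a=(a^k,a^{-k})$.

2) *Neighborhoods:* Agent $k$ observes the actions of its neighbors $\mathcal N_k$. The other agents form the set $\mathcal S_k$.

3) *Payoffs:* In regime $\theta$, which ranges over a finite set, agent $k$ receives
$$U^k(a;\theta)=U^k_l(a^k,a^{\mathcal N_k};\theta)+U^k_g(a^k,a^{\mathcal S_k};\theta).$$
The agent can evaluate the local term $U_l^k$ at each of its own actions, but sees only the realized value of the global term $U_g^k$. All values of $U^k$ lie in an interval of length $\Delta^k>0$. Put $\Delta=\max_k\Delta^k$.

4) *Regimes:* The sequence $(\theta_n)$ is *exogenous*, meaning that it is independent of the agents' random devices. In the *Markov case*, which is the setting of [1], it has transition matrix
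$$I+\rho Q,\qquad 0\le\rho\le1,\tag{1}$$
where $Q$ is a generator with entries in $[-1,1]$. Each period then brings a jump with probability at most $\rho$.

Distributions are row vectors, $e_a$ is the point mass at $a$, and $\mathbf 1$ is a column of ones. For matrices, $x^+$ is the entrywise positive part, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius product and norm. The distance $d$ between distributions is taken in $\|\cdot\|_1$.

## III. Tracking Correlated $\epsilon$-Equilibria: Algorithm and Main Results

### A. Regret-Based Algorithm

Fix an exploration factor $\delta\in(0,1)$, a step-size $\mu\in(0,1)$, and constants $\xi^k>A^k\Delta^k$. Put $\xi=\max_k\xi^k$. For an $A^k\times A^k$ matrix $x$, let $\Lambda^k(x)$ be the stochastic matrix with off-diagonal entries $\min\{x^+(i,j)/\xi^k,\,1/A^k\}$, and let
$$P^k(x)=(1-\delta)\Lambda^k(x)+\frac{\delta}{A^k}\mathbf 1\mathbf 1'.\tag{2}$$

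**Algorithm 1** ([1]): Start with $R^k_0=0$ and any $a_0^k$. For $n\ge1$, agent $k$ performs two steps.

***Step 1*) Action Selection:** Draw $a^k_n$ from $\psi^k_n=e_{a^k_{n-1}}P^k(R^k_{n-1})$. Given the past, the agents draw independently.

***Step 2*) Regret Update:** Set $R^k_n=(1-\mu)R^k_{n-1}+\mu\hat r^k_n$, where
$$\begin{aligned}\hat r^k_n(i,j)={}&\big[U^k_l(j,a_n^{\mathcal N_k};\theta_n)-U^k_l(i,a_n^{\mathcal N_k};\theta_n)\big]I_{\{a^k_n=i\}}\\&+U^k_g(a^k_n,a_n^{\mathcal S_k};\theta_n)\Big[\frac{\psi^k_n(i)}{\psi^k_n(j)}I_{\{a^k_n=j\}}-I_{\{a^k_n=i\}}\Big].\end{aligned}\tag{3}$$

*Remark 3.1:* The matrix $R^k_n$ is the sum $\alpha^k_n+\beta^k_n$ of the local and global regrets of [1]. Only this sum affects play. Formula (9) of [1] gives index $n$ to the regrets used to draw $a_n^k$. Since those regrets depend on $a_n^k$, we read them as the latest ones available.

### B. Collective Behavior and Correlated $\epsilon$-Equilibrium

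For a distribution $z$ on action profiles, define the matrix $r^k(z;\theta)$ by
$$r^k(z;\theta)(i,j)=\sum_{a^{-k}}z(i,a^{-k})\big[U^k(j,a^{-k};\theta)-U^k(i,a^{-k};\theta)\big].$$
It is linear in $z$, and its entries lie in $[-\Delta^k,\Delta^k]$.

*Definition 3.1:* The $\epsilon$-CE polytope $\mathcal C_\epsilon(\theta)$ consists of the distributions $z$ for which every entry of every $r^k(z;\theta)$ is at most $\epsilon$.

The collective behavior is the discounted frequency
$$\bar z_n=(1-\mu)\bar z_{n-1}+\mu e_{a_n},\tag{4}$$
where $\bar z_0$ is any distribution. Starting from zero, as in [1, (14)], changes $\bar z_n$ by $(1-\mu)^n$ in norm, which does not affect the limit (5) below.

Write $\bar z^\mu(t)=\bar z_{\lfloor t/\mu\rfloor}$ and $\theta^\mu(t)=\theta_{\lfloor t/\mu\rfloor}$. Theorem 3.1 of [1] makes the following assertion. If $\rho=\mu$, $\epsilon>0$, $\delta$ is small enough, and $q(\mu)\to\infty$, then
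$$d^\mu(\cdot):=d\big(\bar z^\mu(\cdot+q(\mu)),\,\mathcal C_\epsilon(\vartheta(\cdot))\big)\Rightarrow0\quad\text{as }\mu\to0.\tag{5}$$
There $\vartheta$ is a continuous time chain with generator $Q$, representing the regime. We take $\vartheta=\theta^\mu(\cdot+q(\mu))$ unless stated otherwise. The counterexample covers both readings.

### C. Main Results: Tracking and Its Limits

Define the age of the current regime by $\ell_0=0$ and
$$\ell_n=\max\{\ell\le n:\theta_{n-\ell+1}=\dots=\theta_n\},\qquad n\ge1.$$
For $q(\mu)\ge0$ and a fixed $T<\infty$, define the window
$$W_\mu=\{\lfloor(q(\mu)+t)/\mu\rfloor:0\le t\le T\}.$$

*Theorem 3.1:* Let $\epsilon>0$, and suppose that all agents use Algorithm 1 with $\delta<\epsilon^2/(8\xi\Delta)$. Put $L=\max\{0,\log(4\Delta/\epsilon)\}$.

1) Let the regimes be any exogenous sequence, for example (1) with $\rho=\mu$. With probability tending to one as $\mu\to0$, the following holds for all $n\in W_\mu$ simultaneously: all entries of all $R^k_n$ are at most $\epsilon/2$, and
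$$\bar z_n\in\mathcal C_{\epsilon_n}(\theta_n),\qquad\epsilon_n=\frac\epsilon2+2\Delta e^{-\mu\ell_n}.\tag{6}$$
In particular, $\bar z_n\in\mathcal C_\epsilon(\theta_n)$ at every such $n$ with $\mu\ell_n\ge L$.

2) In the Markov case, for all $n\ge L/\mu$,
$$\mathbb P\big(\bar z_n\notin\mathcal C_\epsilon(\theta_n)\big)\le C\sqrt\mu+L\rho/\mu,\tag{7}$$
where $C$ depends only on the payoffs, $(\xi^k)$, $\delta$, and $\epsilon$.

3) In the Markov case, if $\rho=o(\mu)$ and $q(\mu)\to\infty$, then
$$\mathbb P\big(\bar z_n\in\mathcal C_\epsilon(\theta_n)\text{ for all }n\in W_\mu\big)\to1.$$
Hence (5) holds, uniformly on compact time intervals in probability.

*Proof:* See Section IV. ■

*Theorem 3.2:* There is a game with two agents, two actions each, two regimes, and $\Delta=1$, together with a generator $Q$, having the following properties. Let $0<\epsilon<1/2$ and $b=1/2-\epsilon$, and let the actions be chosen by any rule whatsoever.

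1) If $\rho/\mu\ge\lambda>0$, then for every choice of $q(\mu)\geq 0$,
$$\liminf_{\mu\to0}\mathbb E\big[d^\mu(0)+d^\mu(b)\big]\ge\frac b2\big(1-e^{-\lambda b}\big)>0.\tag{8}$$
When $\rho=\mu$, the same bound holds if $\vartheta$ is any continuous time chain with generator $Q$, coupled with the play in any way. Thus (5) fails, and [1, Theorem 3.1] is false.

2) If $\bar z_n\in\mathcal C_\epsilon(1)$ and $\bar z_{n+h}\in\mathcal C_\epsilon(2)$ with $h\ge0$, then $(1-\mu)^h\le\epsilon/(1-\epsilon)$.

*Proof:* See Section V. ■

*Interpretation of Theorems 3.1 and 3.2:* For Algorithm 1 with small $\delta$, conclusion (5) holds for all games, all $Q$, and all $\epsilon>0$ exactly when $\rho/\mu\to0$. For necessity, apply (8) along a subsequence. In the example, passing between the polytopes takes time $\mu h\ge(1-o(1))\log((1-\epsilon)/\epsilon)$. Our lag $L=\log(4/\epsilon)$ exceeds the limiting lower bound by less than $\log8$.

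## IV. Proof of Theorem 3.1: Tracking After an Adaptation Lag

Section IV-A compares the play with independent frozen chains. Section IV-B bounds the regrets at one time, and Section IV-C extends the bound to a window. Section IV-D converts regrets into equilibrium inequalities.

In Sections IV-A to IV-C we condition on the entire regime sequence and treat it as deterministic. Let $\mathcal F_n=\sigma(a_0,\dots,a_n)$. The letter $C$ denotes constants that may depend on the payoffs, $(\xi^k)$, and $\delta$, but not on $\mu$, $n$, or the regime sequence. The bounds therefore also hold unconditionally.

### A. Comparison With Frozen Chains

Define the true discounted regrets by $D^k_0=0$ and
$$D^k_n=(1-\mu)D^k_{n-1}+\mu r^k_n,\qquad r^k_n=r^k(e_{a_n};\theta_n).\tag{9}$$
Their entries lie in $[-\Delta^k,\Delta^k]$. Since $\psi^k_n(j)\ge\delta/A^k$, the matrices $\hat r^k_n$ and $R^k_n$ are also bounded. Consequently,
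$$\|D^k_n-D^k_{n-1}\|+\|R^k_n-R^k_{n-1}\|\le C\mu.\tag{10}$$

Fix an integer $m\ge1$, depending only on $\delta$, with $(1-\delta)^m\le\delta$. For $n\ge m$, put $s=n-m$ and
$$p^k=e_{a^k_s}P^k(D^k_s)^m,\qquad p=p^1\otimes\dots\otimes p^K.\tag{11}$$
Thus $p$ is the law that $a_n$ would have if each agent used the fixed matrix $P^k(D_s^k)$ from time $s$ onward.

*Theorem 4.1:* For all $k$ and $n$,
$$\mathbb E\|R^k_n-D^k_n\|^2\le C\mu.\tag{12}$$
For $n\ge m$,
$$\mathbb E\big\|\mathbb P(a_n=\cdot\mid\mathcal F_s)-p\big\|_1\le C\sqrt\mu.\tag{13}$$

*Proof:* See Appendix A. ■

### B. Stability of the Regrets

Put $c=2\xi\Delta\delta$ and
$$f(x)=\big[(\|x^+\|^2-c)^+\big]^2.$$

*Theorem 4.2:* For all $k$ and $n$, $\ \mathbb Ef(D^k_n)\le C\sqrt\mu$.

*Proof:* See Appendix B. ■

### C. Uniformity Over a Time Window

Let $M_n$ be the largest entry among all the matrices $D^k_n$ and $R^k_n$.

*Corollary 4.1:* For each $\eta>\sqrt c$ there is a constant $C_\eta$ such that $\mathbb P(M_n>\eta)\le C_\eta\sqrt\mu$ for all $n$. Moreover, $\mathbb P(\max_{n\in W_\mu}M_n>\eta)\to0$ as $\mu\to0$, uniformly in the regime sequence.

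*Proof:* Fix $\eta'\in(\sqrt c,\eta)$. If $M_n>\eta$, then for some $k$ either $\|(D^k_n)^+\|>\eta'$ or $\|R^k_n-D^k_n\|>\eta-\eta'$. Markov's inequality, Theorem 4.2, and (12) give the first claim.

By (10), $M_n$ changes by at most $C\mu$ per period, and $W_\mu$ consists of at most $T/\mu+2$ consecutive periods. Hence $W_\mu$ contains a deterministic grid, of size bounded independently of $\mu$, such that $\max_{W_\mu}M_n$ exceeds the maximum on the grid by at most $\eta-\eta'$. Apply the first claim with $\eta'$ at each grid point. ■

### D. From Regrets to Correlated $\epsilon$-Equilibria

During the last $\ell_n$ periods up to time $n$, the regime equals $\theta_n$. By (4) and (9), the sequences $r^k(\bar z_\tau;\theta_n)$ and $D^k_\tau$ obey the same recursion during these periods. Subtracting them gives
$$r^k(\bar z_n;\theta_n)-D^k_n=(1-\mu)^{\ell_n}\big[r^k(\bar z_{n-\ell_n};\theta_n)-D^k_{n-\ell_n}\big].\tag{14}$$
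The bracket has entries at most $2\Delta$. Therefore $M_n\le\epsilon/2$ implies (6). The assumption on $\delta$ says that $\sqrt c<\epsilon/2$, so Corollary 4.1 applies with $\eta=\epsilon/2$. This proves part 1).

If $n\ge L/\mu$ and $\mu\ell_n<L$, then one of the last $\lceil L/\mu\rceil-1$ transitions was a jump. This has probability at most $L\rho/\mu$. Adding $\mathbb P(M_n>\epsilon/2)$ proves part 2).

For part 3), take $\mu$ so small that $\min W_\mu\ge L/\mu$. Then $\mu\ell_n\ge L$ throughout $W_\mu$ unless a jump occurs among at most $(L+T)/\mu+2$ specified transitions. The probability of such a jump is at most $\rho((L+T)/\mu+2)$, which tends to zero. Part 1) now gives the claim. ■

*Remark 4.1:* Identity (14) locates the gap in [1]. Equations (37)–(40) there identify regrets with equilibrium inequalities for a *fixed* regime, and the result is then applied to the switching process. This omits the right-hand side of (14), which need not vanish when $\rho=\mu$.

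## V. Counterexample: Proof of Theorem 3.2

Take two agents with no neighbors, actions $\{1,2\}$, regimes $\{1,2\}$, and
$$U^k(a;\theta)=U^k_g(a;\theta)=I_{\{a^k=\theta\}},\qquad Q=\frac12\begin{bmatrix}-1&1\\1&-1\end{bmatrix}.$$
Let $x(z)$ be the probability under $z$ that $a^1=1$. The constraint that agent 1 gains at most $\epsilon$ by switching to action $\theta$ gives
$$x(z)\ge1-\epsilon\ \text{ on }\mathcal C_\epsilon(1),\qquad x(z)\le\epsilon\ \text{ on }\mathcal C_\epsilon(2).\tag{15}$$
Since $|x(z)-x(z')|\le\|z-z'\|_1$, any $z$ and $z'$ satisfy
$$d(z,\mathcal C_\epsilon(1))+d(z',\mathcal C_\epsilon(2))\ge2b-|x(z)-x(z')|.$$

The interpolated times $q(\mu)$ and $q(\mu)+b$ are $h$ periods apart, where $|\mu h-b|\le\mu$. By (4), $x(\bar z_n)$ changes by at most $\mu$ per period, whatever actions are played. Hence, on every sample path,
$$d^\mu(0)+d^\mu(b)\ge(b-\mu)\,I_{\{\vartheta(0)\ne\vartheta(b)\}}.$$
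For the interpolated chain, the event on the right has probability
$$\tfrac12\big(1-(1-\rho)^h\big)\ge\tfrac12\big(1-e^{-\lambda(b-\mu)}\big).$$
For a continuous time chain with generator $Q$, its probability is $\frac12(1-e^{-b})$, and $\lambda\le1$ when $\rho=\mu$. Taking expectations proves (8) in both cases.

Weak convergence to the zero function would force $d^\mu(0)$ and $d^\mu(b)$ to tend to zero in probability. They are bounded by $2$, so their expectations would also tend to zero. Thus (8) contradicts (5).

For part 2), (4) and (15) give
$$\epsilon\ge x(\bar z_{n+h})\ge(1-\mu)^hx(\bar z_n)\ge(1-\mu)^h(1-\epsilon).\qquad■$$

## VI. Discussion

With small exploration and step-size, the algorithm of [1] controls regret under any exogenous switching. Small regret yields an equilibrium of the *current* game once the weight of earlier regimes has decayed, and (14) measures that weight. At $\rho=\mu$, tracking therefore holds after a lag but, in general, not during it.

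Slow switching can still be tracked by the same algorithm with a larger step-size. By (7), the choice $\mu=\rho^{2/3}$ makes the probability of being outside the current polytope $O(\rho^{1/3})$ at each time $n\ge L/\mu$. We have not optimized this rate or the dependence of the constants on $\delta$.

## Appendix A
## Proof of Theorem 4.1

The local payoffs cancel when $r^k_n$ is subtracted from (3), leaving
$$(\hat r^k_n-r^k_n)(i,j)=U^k_g(j,a_n^{\mathcal S_k};\theta_n)\Big[\frac{\psi^k_n(i)}{\psi^k_n(j)}I_{\{a^k_n=j\}}-I_{\{a^k_n=i\}}\Big].$$
This is bounded. Its mean given $\mathcal F_{n-1}$ and $a_n^{-k}$ is zero, because $a_n^k$ then has law $\psi_n^k$. Hence
$$\mathbb E\|R^k_n-D^k_n\|^2\le(1-\mu)\,\mathbb E\|R^k_{n-1}-D^k_{n-1}\|^2+C\mu^2,$$
and (12) follows by induction.

For $x=(x^1,\dots,x^K)$, let $\Pi(x)=P^1(x^1)\otimes\dots\otimes P^K(x^K)$. This map is Lipschitz, since its entries are products of bounded Lipschitz functions. Write $R_\tau=(R^k_\tau)_k$, $D_s=(D^k_s)_k$, and $\nu_\tau=\mathbb P(a_\tau=\cdot\mid\mathcal F_s)$. For $s\le\tau<n$, Step 1 of the algorithm gives
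$$\nu_{\tau+1}=\nu_\tau\Pi(D_s)+\mathbb E\big[e_{a_\tau}\big(\Pi(R_\tau)-\Pi(D_s)\big)\,\big|\,\mathcal F_s\big].$$
Stochastic matrices do not increase $\|\cdot\|_1$, and $\nu_s\Pi(D_s)^m=p$. Iterating, and then using (10) and (12), we obtain
$$\mathbb E\|\nu_n-p\|_1\le C\sum_{\tau=s}^{n-1}\sum_k\mathbb E\|R^k_\tau-D^k_s\|\le C\sqrt\mu.\qquad■$$

## Appendix B
## Proof of Theorem 4.2

Fix $k$ and $n\ge m$, and let $s$ and $p$ be as in (11). Write $x=D^k_s$ and $y=r^k(p;\theta_n)$.

*Lemma B.1:* On every sample path, $\langle x^+,y\rangle\le c$.

*Proof:* Write $\Lambda=\Lambda^k(x)$ and $P=P^k(x)$. Since $p$ is a product measure, $y(i,j)=p^k(i)[u(j)-u(i)]$, where $u(j)$ is the expected payoff of action $j$ against $p^{-k}$ in regime $\theta_n$. The entries of $x$ are at most $\Delta^k<\xi^k/A^k$, so $x^+(i,j)=\xi^k\Lambda(i,j)$ for $i\ne j$. Therefore
$$\langle x^+,y\rangle=\xi^k\,(p^k\Lambda-p^k)\,u.\tag{16}$$

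By (2), a row vector $v$ with zero sum satisfies $vP=(1-\delta)v\Lambda$, and this again has zero sum. Applying this $m$ times to $v=e_{a^k_s}(P-I)$ gives
$$\|p^kP-p^k\|_1\le2(1-\delta)^m\le2\delta.$$
Also by (2), $\|p^k\Lambda-p^kP\|_1\le2\delta$. Thus $p^k\Lambda-p^k$ has zero sum and norm at most $4\delta$. The entries of $u$ lie in an interval of length $\Delta$, so (16) is at most $2\xi\Delta\delta=c$. ■

The function $f$ has gradient $\nabla f(x)=4(\|x^+\|^2-c)^+x^+$. Since $\langle x^+,x\rangle=\|x^+\|^2$, the lemma yields
$$\langle\nabla f(x),y-x\rangle\le-4f(x)\le-f(x).\tag{17}$$

Both $f$ and $\nabla f$ are bounded and Lipschitz on the cube of matrices with entries in $[-\Delta,\Delta]$. By (10), $\|D^k_{n-1}-x\|\le C\mu$. A first-order expansion of (9) therefore gives
$$f(D^k_n)\le f(D^k_{n-1})+\mu\langle\nabla f(x),r^k_n-x\rangle+C\mu^2.$$
The matrix $x$ is $\mathcal F_s$-measurable. By (13) and the linearity of $r^k(\cdot;\theta_n)$,
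$$\mathbb E\big\|\mathbb E[r^k_n\mid\mathcal F_s]-y\big\|\le C\sqrt\mu.$$
Take expectations in the expansion, apply (17), and use $|f(x)-f(D^k_{n-1})|\le C\mu$. The result is
$$\mathbb Ef(D^k_n)\le(1-\mu)\,\mathbb Ef(D^k_{n-1})+C\mu^{3/2},\qquad n\ge m.$$
For $n<m$, (10) and $f(0)=0$ give $f(D^k_n)\le C\mu$. Induction now gives $\mathbb Ef(D^k_n)\le C\sqrt\mu$ for all $n$. ■
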